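# The Guaranteed Stability Region for LLM Inference with Bounded Residency

Claude

*Autonomous unpublished manuscript*

## Abstract

A server for a Large Language Model (LLM) limits both the number of tokens and the number $k$ of requests in a batch. Dai, Deng, Li and Peng showed that its sustainable prefill and decode rates lie in a convex polygon, and asked whether some algorithm achieves this polygon as the length distributions vary. We prove that none does if decode lengths are unknown and at most $M$ requests can be resident in memory, however large $M$ is. We also determine the region that can be guaranteed, up to a relative error that vanishes as the mean lengths grow. The region is given by a finite linear program, which reduces to Engset's loss formula in the basic case, and it is attained by processor sharing. Under a mild condition on batch times, it misses every outer boundary point of the polygon off the axes, and its largest relative gap is of order $1/(M-k+\sqrt k)$. Algorithms that prefill one prompt at a time, such as Sarathi-Serve, may guarantee only about half of the optimal throughput. With known decode lengths, $k+3$ resident requests recover the whole polygon for long requests.

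**Keywords:** LLM inference, queueing theory, throughput optimality, insensitivity, non-clairvoyant scheduling

## 1 Introduction

An LLM server first reads the prompt of a request (the *prefill* phase) and then writes the response one token at a time (the *decode* phase). It keeps its GPU busy by batching tokens from many requests. When a token budget is the only limit on a batch, Dai et al. (2025) show that every work-conserving algorithm is throughput-optimal, and that stability depends only on the mean lengths.

A maximal batch size $k$ changes this picture. Dai et al. prove that the prefill and decode token rates must then lie in a convex hull $OABCD$. They ask whether an algorithm can stabilize all of this hull as the length distributions vary (their Section 6.3).

One purpose of the batch size limit is to bound memory, and a request keeps its memory while it is left out of a batch. We therefore also bound the number of *resident* requests, those started and not finished, by some $M\ge k$. Sarathi-Serve (Agrawal et al., 2024), for example, never holds more than $k$. We also hide each decode length until the request ends. The formal model of Dai et al. imposes neither restriction. With both in place, the question becomes:

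> *What throughput can be guaranteed for every workload with given mean lengths, and how far is it from the convex hull?*

Table 1 summarizes the answer.

**Table 1.** Regions guaranteed for all bounded workloads, in the limit of large mean lengths.

| Algorithms | Decode lengths | Residents | Guaranteed region |
|---|---|---|---|
| One prompt at a time | Known or unknown | Any finite $M$ | At most the triangle $OAD$ |
| Best possible | Unknown | Any finite $M$ | Exactly $\{T_M\le1\}$, defined in (2) |
| Best possible | Known | $M\ge k+3$ | The hull $OABCD$ |

The contributions are as follows.

- **An impossibility theorem with a matching algorithm** (Section 3). The bound holds even for algorithms that know the distribution, see every prompt, and reorder and pause requests freely. In the configuration of the experiment in Section 6.2 of Dai et al., the threshold has a closed form, accurate to one token in each mean length.
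- **A limit for existing systems** (Section 4). Their worst-case throughput can be arbitrarily close to half of the best guarantee.
- **The cost of bounded memory** (Section 5). The relative gap to the hull is of order $1/(M-k+\sqrt k)$. A loss of this order remains for geometric decode lengths, even if eviction is allowed.
- **The value of knowing decode lengths** (Section 6). With this information, three additional residents close the gap. Without it, no finite number does.

### 1.1 Background

**Throughput of LLM inference.** The closest result is the convex hull bound of Dai et al. (2025). Bari et al. (2025) prove throughput optimality in a detailed model of tiled computation. Nie et al. (2026) and Dong and Cao (2026) give stability conditions under KV cache constraints. Two recent papers model a fixed number of request slots. Lin et al. (2026) obtain asymptotically optimal controls for many GPUs, with exponential service times and a separate decode buffer. Zhang et al. (2026) compare mixed and exclusive batching through fluid and steady-state approximations. The loss studied here comes from fluctuations in the number of decoding residents, which fluid limits remove. We know of no earlier bound on this loss that holds for all algorithms. Agrawal et al. (2025) measure the convoy effect of long prompts and reduce it by preemption. Section 4 gives a stability counterpart to that observation.

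**Methods.** The algorithm rests on the insensitivity of processor-sharing networks (Baskett et al., 1975; Bonald and Proutière, 2002; Zachary, 2007). The hard workload discretizes a mixture of an exponential law and an atom at zero. This mixture is studied by Whitt (2005), and Bonald and Proutière use it to show that insensitivity forces partial balance. Here it yields a bound on arbitrary history-dependent algorithms.

We also use gated service (see Bambos and Walrand, 1993), vector rounding in the manner of Bárány and Grinberg (1981), and emulation of processor sharing in finishing order (Parekh and Gallager, 1993). Staggered pipelines appear in LLM scheduling in Feng et al. (2026). The scale $\sqrt k$ is familiar from the Erlang loss function (Jagerman, 1974).

## 2 LLM Inference Setup

### 2.1 Batches and processing times

We follow Dai et al. (2025). A request has $v_p\ge1$ prefill tokens followed by $v_d\ge1$ decode tokens. It may contribute to a batch any number of its remaining prefill tokens or, once its prompt is finished, one decode token.

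A batch holds at most $b_{\max}$ tokens from at most $k$ requests. A batch of $b$ tokens takes
$$t_b=c+a\lceil b/b_0\rceil$$
time slots, where $a\ge1$ and $c\ge0$ are integers, $b_0$ divides $b_{\max}$, and $2\le k\le b_0$. Write $t_*=c+a$ for the shortest batch time. Note that $t_b/b\ge t_{b_{\max}}/b_{\max}$.

### 2.2 Residency and information

**Residency constraint.** A request is resident from the start of its first batch to the end of its last. At most $M$ requests may be resident at once, where $k\le M<\infty$. Any number may wait unstarted. Eviction is considered in Section 5.2.

**Information.** A *non-clairvoyant* algorithm sees $v_p$ on arrival, but observes the end of a decode phase only when it occurs. It may use randomness and the whole observed history. A *clairvoyant* algorithm also sees $v_d$ on arrival.

## 3 Stochastic Modeling and the Guaranteed Stability Region

### 3.1 Queueing model

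**Arrivals.** The numbers of arrivals in the slots are i.i.d., have mean $\lambda$, and are zero with positive probability. The pairs $(v_p,v_d)$ are i.i.d. and independent of the arrivals. Their law is the *workload*, and their means are $m_p$ and $m_d$. The two lengths of a request may be dependent.

**Stability.** The system starts empty. It is *stable* if it regenerates whenever it empties and the cycles have finite mean. This is positive recurrence, stated so as to allow algorithms with internal state. It is *unstable* if the number of unfinished requests tends to infinity almost surely.

**Batch shapes.** With $n$ requests available for decoding, the possible pairs of prefill and decode token counts are
$$\mathcal S_n=\{(x,y)\in\mathbb Z_+^2\setminus\{0\}:\ x+y\le b_{\max},\ y\le n,\ y+\mathbf 1\{x>0\}\le k\}.$$
For $\sigma=(x,y)$, put $t_\sigma=t_{x+y}$. The least time in which these shapes can fractionally process $X$ prefill and $Y$ decode tokens is
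$$\tau_n(X,Y)=\min\Big\{\sum_{\sigma\in\mathcal S_n}u_\sigma t_\sigma:\ u\ge0,\ \sum_\sigma u_\sigma\sigma=(X,Y)\Big\}.\tag{1}$$
We use $\tau_0$ only with $Y=0$. Each $\tau_n$ is convex, positively homogeneous and piecewise linear. It is also nondecreasing, since deleting tokens never slows a batch.

For $n\ge k$ these functions coincide, and we write $\tau=\tau_k$. The convex hull of Dai et al. is $\{\tau\le1\}$. It is spanned by the origin $O$ and the points
$$A=\frac{(b_{\max},0)}{t_{b_{\max}}},\quad B=\frac{(b_{\max}-k+1,\,k-1)}{t_{b_{\max}}},\quad C=\frac{(b_0-k+1,\,k-1)}{t_*},\quad D=\frac{(0,k)}{t_*}.$$

### 3.2 The exact threshold

Define
$$T_M(x,y)=\min_w\ \sum_{n=0}^M\tau_n(xw_n,\ yw_{n-1}),\tag{2}$$
where $w=(w_0,\dots,w_{M-1})$ is a probability vector and $w_{-1}=w_M=0$. This is a finite linear program. The function $T_M$ is nondecreasing and positively homogeneous.

The shift of index in (2) is the source of the loss. A request that is prefilled while $n$ others are decoding is then decoded as one of $n+1$.

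**Theorem 1.** *Fix $m_p\ge1$ and $m_d>1$, and put $g=2M+3$.*

*(a) **(Instability.)** If*
$$\lambda\,T_M(m_p,\ m_d-1)>1,$$
*then there is a bounded workload with these means for which every non-clairvoyant algorithm is unstable.*

*(b) **(Stability.)** If*
$$\lambda\,T_M(m_p+gb_{\max}+1,\ m_d+g)<1,$$
*then a single non-clairvoyant algorithm is stable for every bounded workload with these means.*

For a fixed server and fixed $M$, both thresholds on $\lambda$ are within a factor $1+O(1/\min(m_p,m_d))$ of $1/T_M(m_p,m_d)$. For long requests, the guaranteed region of token rates $(\lambda m_p,\lambda m_d)$ is therefore $\{T_M\le1\}$, up to its boundary.

Two consequences matter in practice.

1. **Capacity planning.** If only the mean lengths are trusted, the benchmark for the time per request is $T_M$. The hull value $\tau$ is too optimistic.
2. **Algorithm design.** The algorithm in part (b) emulates equal sharing within each phase, at rates that depend only on the number of decoding requests. In the limit, neither the full distribution nor the ages of requests can improve its guarantee.

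*Proof sketch.* For part (a), almost all requests stop after one decode token, and the rest have a long geometric tail. The number $n$ of residents in their tails then moves slowly and at random. Its upcrossings and downcrossings must balance, so the prefill work done at level $n$ determines the decode work done at level $n+1$. This gives (2).

For part (b), we read a solution of (2) as the service rates of a closed processor-sharing network. By insensitivity, its throughput is the same for all workloads with the given means. We then round its service into feasible batches. Appendices A and B give the full proofs.

### 3.3 A closed form

Suppose that $M=k$ and that the token budget is a single block, so that all batches take the same time.

**Theorem 2.** *Let $M=k$ and $b_{\max}=b_0=b$. For $x,y>0$,*
$$T_k(x,y)=t_*\left[\frac{x+y}{b}+y\Big(\frac1k-\frac1b\Big)\frac{\binom{b-1}{k-1}(y/x)^{k-1}}{\sum_{n=0}^{k-1}\binom{b-1}{n}(y/x)^n}\right].\tag{3}$$
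*Moreover, one non-clairvoyant algorithm, which knows neither $\lambda$ nor anything about the workload, is stable for every bounded workload with $\lambda T_k(m_p+1,m_d+1)<1$.*

The proof is in Appendix C. The last fraction in (3) is Engset's blocking probability for $b$ sources and $k-1$ lines.

The experiment of Dai et al. at vertex $C$ has $b=128$, $k=100$, and constant lengths $(290,990)$. For these means, $\tau=10\,t_*$ and $T_k\approx10.30\,t_*$. The best guarantee is thus about 97% of $C$. Small batches lose more: for $k=3$, the guaranteed fraction of $C$ tends to $15/19$ as $b\to\infty$.

## 4 Guarantees of Existing LLM Inference Systems

An algorithm has *sequential prefill* if, after the batch that starts a prompt, no other prompt receives a token before the batch that finishes it. The four algorithms examined by Dai et al. (FasterTransformer, vanilla vLLM, Orca and Sarathi-Serve) have this property when they take prompts in arrival order.

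Put $\theta=t_{b_{\max}}/b_{\max}$. The triangle $OAD$ is $\{(x,y)\ge0:\theta x+t_*y/k\le1\}$. It consists of the rates obtainable from batches that never mix the two phases.

**Theorem 3.** *Let $m_p>1$, $m_d\ge1$ and $\lambda(\theta m_p+t_*m_d/k)>1$. There is a bounded workload with these means for which every algorithm with sequential prefill, clairvoyant or not, is unstable.*

*Proof.* Let $v_d\in\{\lfloor m_d\rfloor,\lceil m_d\rceil\}$ have mean $m_d$. Independently, let $v_p=L$ with probability $(m_p-1)/(L-1)$, and $v_p=1$ otherwise.

Suppose that $j$ requests with long prompts have departed by time $s$. Call a batch *interior* if it lies strictly between the first and last batches of one of these $j$ prompts. Interior batches contain at least $j(L-2b_{\max})$ prefill tokens, each costing time at least $\theta$. No request starts or enters decoding in an interior batch. Hence these batches contain at most $jM\lceil m_d\rceil$ decode tokens.

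The departed requests therefore make at least $\sum(v_d+1)-jM\lceil m_d\rceil$ appearances in other batches. Each appearance costs time at least $t_*/k$. Give each request the charge
$$(v_d+1)\frac{t_*}{k}+\mathbf 1\{v_p=L\}\Big[(L-2b_{\max})\theta-M\lceil m_d\rceil\frac{t_*}{k}\Big].$$
We have shown that the total charge departed by time $s$ is at most $s$.

As $L\to\infty$, the mean charge tends to $(m_d+1)t_*/k+(m_p-1)\theta$. This exceeds $1/\lambda$, because $t_*/k\ge\theta$. For a large fixed $L$, charges are bounded and arrive at a rate above one. The strong law gives instability. ∎

In the worst case, then, mixed batching with sequential prefill gains nothing over the triangle. In the example of Section 3.3, Sarathi-Serve guarantees at most about 82% of $C$, against the optimal 97%. For $b_{\max}=b_0=b$, the triangle contains the fraction
$$\Big(\frac{b-k+1}{b}+\frac{k-1}{k}\Big)^{-1}$$
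of $C$. This tends to $1/2$ as $k\to\infty$ with $k/b\to0$. The optimal fraction tends to one, by the next theorem.

## 5 Distance to the Convex Hull

### 5.1 The size of the gap

Put
$$W=M-k+\sqrt k,\qquad \kappa=\frac{a(b_0-k+1)}{t_*b_0}-\frac1k.$$
The condition $\kappa>0$ is equivalent to $cb_0<a(k-1)(b_0-k)$, and it ensures that the hull has a corner at $C$. The CodeLlama-34B parameters in the experiment of Dai et al. give $\kappa\approx0.16$.

**Theorem 4.** *We always have $\tau\le T_M\le(1+3/W)\,\tau$. If $\kappa>0$, then $T_M(x,y)>\tau(x,y)$ for all $x,y>0$, and*
$$1+\frac{\kappa}{6W}\le T_M(C)\le1+\frac3W.$$

For fixed $\kappa>0$, guaranteeing a fraction $1-\delta$ of the hull thus takes $W$ of order $1/\delta$. The order of the loss improves only once the number of spare residents exceeds $\sqrt k$.

### 5.2 Eviction does not remove the gap

The workload behind Theorem 1(a) is highly variable, and a server might escape it by evicting the rare long requests. A loss of the same order persists for a much milder workload.

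Allow the algorithm to evict residents between batches. An evicted request keeps its decode progress, but must redo its prompt before resuming.

**Proposition 5.** *Let $\kappa>0$. Let $v_p=m_p\ge8b_{\max}$ be constant, and let $v_d$ be geometric, with $(m_p,m_d)$ proportional to $C$. Every non-clairvoyant algorithm, with or without eviction, is unstable if*
$$\lambda\,\tau(m_p,m_d)\Big(1+\frac{\kappa}{40W}\Big)>1.$$

Both results are proved in Appendix D.

## 6 Extension to Known Decode Lengths

Under a token budget alone, knowledge of decode lengths cannot raise throughput, since every work-conserving algorithm is optimal. Under the residency constraint, it closes the whole gap.

**Theorem 6.** *Let $M\ge k+3$ and $g=2k+9$. For every bounded workload with*
$$\lambda\,\tau(m_p+gb_{\max},\ m_d+g)<1,$$
*some clairvoyant algorithm is stable.*

The algorithm pairs a prefill-heavy type of request with a decode-heavy type, and runs each as a periodic pipeline. The proof is in Appendix E.

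## 7 Future Directions and Conclusion

With unknown decode lengths and finitely many residents, the region $\{T_M\le1\}$ replaces the convex hull of Dai et al. as the throughput that can be guaranteed for long requests. The hull is recovered by letting $M$ grow or by revealing the lengths. Several questions remain.

- **Short requests.** Outside the setting of Theorem 2, the additive terms in Theorem 1(b) are large. That statement is sharp only for long requests.
- **Restricted workloads.** The hard workloads for Theorems 1 and 3 are bounded, but the bound grows as the load approaches the threshold. A fixed context window or variance bound may allow a better guarantee.
- **Memory models.** With eviction, we have the order of the loss but not its constant. We also count memory in requests rather than in KV cache tokens.
- **Latency.** Our algorithms use gating and are not designed for low delay.

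## Appendix A: Proof of Theorem 1 Part (a)

**The workload.** Let $v_p\in\{\lfloor m_p\rfloor,\lceil m_p\rceil\}$ have mean $m_p$. Fix a small $\mu>0$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $\mu$, and put $L=\lceil\mu^{-2}\rceil$. Independently of $v_p$, let $v_d=1+\min(G,L)$ with probability
$$\varepsilon=\frac{m_d-1}{\mathbb E\min(G,L)}=\frac{(m_d-1)\mu}{1-(1-\mu)^L}=(m_d-1)\mu+O(\mu^2),$$
and $v_d=1$ otherwise. This workload is bounded and has the required means. Constants in $O(\cdot)$ depend only on the server, $M$ and the means, and not on the algorithm.

**Step 1: Levels.** Call the prompt and first decode token of a request its *head*, and any further tokens its *tail*. Each head has at least $m_p$ tokens. The *level* is the number of residents whose heads are finished.

A batch that starts at level $n$ with $x$ head tokens and $y$ tail tokens has $(x,y)\in\mathcal S_n$. If $n=M$, then $x=0$.

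Consider the batches that start at level $n$ and end by time $s$. Let $X_n$ and $Y_n$ count their head and tail tokens, and let $R_n$ count the heads they finish. Then $R_M=0$, $R_n\le ks$, and
$$s\ge\sum_{n=0}^M\tau_n(X_n,Y_n).\tag{4}$$

**Step 2: Crossings.** Condition on the observed history and on the chosen batch. Each head finished in the batch is followed by a tail with probability $\varepsilon$. Each tail token, unless it is the $L$th of its tail, ends its request with probability $\mu$. These events are independent, because the algorithm is non-clairvoyant.

At most $ks/L\le k\mu^2s$ batches contain an $L$th tail token. In any other batch, the level changes with probability $O(\mu)$, and two or more of the events occur with probability $O(\mu^2)$.

Fix $n<M$. If such a batch finishes $r$ heads and contains $y$ tail tokens, the expected increment of $\mathbf 1\{\text{level}>n\}$ is
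$$\varepsilon r\,\mathbf 1\{\text{level}=n\}-\mu y\,\mathbf 1\{\text{level}=n+1\}+O(\mu^2).$$
The indicator is bounded. By the strong law for bounded martingale differences, almost surely $\varepsilon R_n-\mu Y_{n+1}=O(\mu^2)s+o(s)$. Dividing by $\mu$ gives
$$Y_{n+1}=(m_d-1)R_n+O(\mu)s+o(s).\tag{5}$$

**Step 3: Stored prefill work.** By the same strong law, the level changes at most $O(\mu)s+o(s)$ times. Consider a maximal run of batches that start at one level. The heads finished during the run had at most $M\lceil m_p\rceil$ tokens processed before it began. Hence
$$X_n\ge m_pR_n-O(\mu)s-o(s).\tag{6}$$

**Conclusion.** Put $R=\sum_nR_n$ and $R_{-1}=0$. Each $\tau_n$ is nondecreasing and Lipschitz, so (4)–(6) give
$$(1+O(\mu))s+o(s)\ \ge\ \sum_{n=0}^M\tau_n\big(m_pR_n,(m_d-1)R_{n-1}\big)\ \ge\ R\,T_M(m_p,m_d-1).$$
The last step takes $w_n=R_n/R$ in (2). At most $R$ requests have departed by time $s$. For small $\mu$, the upper limit of the departure rate is therefore below $\lambda$ almost surely, under every non-clairvoyant algorithm. ∎

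## Appendix B: Fluid Schedule Proof of Theorem 1 Part (b)

### B.1 Gating

**Lemma 7.** *Suppose a procedure clears $N$ waiting i.i.d. requests in time $S_N$, where $\mathbb ES_N<\infty$ and $\limsup_N\mathbb ES_N/N<1/\lambda$. Apply it repeatedly, each time to all requests then waiting. The resulting algorithm is stable.*

*Proof.* The successive group sizes $N_j$ form a Markov chain. For some $\delta>0$ and all large $N$,
$$\mathbb E[N_{j+1}\mid N_j=N]=\lambda\,\mathbb ES_N\le(1-\delta)N.$$
Every state leads to $0$ in one step with positive probability. Foster's criterion, with drift $-\delta N$, shows that the sum of the $N_j$ before hitting $0$ has finite mean. Since $\mathbb ES_N=O(N)$, so does the elapsed time. ∎

### B.2 A closed processor-sharing network

Consider $M$ *places* in continuous time. Each repeats the following cycle.

1. It performs an exponential amount of dummy work, with mean one.
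2. It takes the next pair $(\hat p,\hat d)$ from an i.i.d. sequence with finitely many positive values, and performs prefill work $\hat p$.
3. It performs decode work $\hat d$.

All places start in stage 1. The dummy work prevents them from staying synchronized.

Put $x=1+\mathbb E\hat p$ and $y=\mathbb E\hat d$. For a strictly positive probability vector $w$, set
$$\theta_n=\tau_n(xw_n,yw_{n-1}),\qquad T=\sum_{n=0}^M\theta_n,\qquad(\alpha_n,\beta_n)=\frac{(xw_n,\ yw_{n-1})}{\theta_n}.\tag{7}$$
When $n$ places are decoding, they share the rate $\beta_n$ equally. The other $M-n$ places share the rate $\alpha_n$ equally. All individual speeds are positive, so stages 2 and 3 together last at most some constant time $H$.

**Lemma 8.** *The time $U_N$ at which the $N$th pair is taken satisfies $\mathbb EU_N/N\to T$.*

*Proof.* We use Theorem 2 of Zachary (2007), specialized to closed networks. Suppose that customers move between classes with routing probabilities $p_{ij}$, and that work in class $j$ has an arbitrary law with finite mean $s_j>0$. Suppose that class $j$ is served by processor sharing at total rate $s_j\phi_j(\mathbf n)$, which is positive whenever the class is occupied. Here $\mathbf n$ is the vector of class counts. If a law $\Pi$ satisfies
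$$(\Pi\phi_j)(\mathbf m+\mathbf 1_j)=\sum_i(\Pi\phi_i)(\mathbf m+\mathbf 1_i)\,p_{ij}\quad\text{for all }\mathbf m\text{ and }j,\tag{8}$$
then $\Pi$ is the law of the counts under a stationary distribution.

Take one dummy class, and one prefill and one decode class for each value of $(\hat p,\hat d)$. Let $e_j$ be the mean number of visits to class $j$ per cycle, so that $e_j=\sum_ie_ip_{ij}$.

Define $\Pi$ as follows. Choose $n$ with probability $\pi_n=\theta_n/T$. Assign $n$ customers independently to the decode classes, with probabilities $e_js_j/y$. Assign the other $M-n$ independently to the remaining classes, with probabilities $e_js_j/x$.

Let $\mathbf m$ describe $M-1$ customers, of which $n$ are decoding. Let $q(\mathbf m)$ be the product of its two multinomial probabilities. Then
$$(\Pi\phi_j)(\mathbf m+\mathbf 1_j)=e_j\,q(\mathbf m)\cdot\begin{cases}\pi_{n+1}\beta_{n+1}/y,&j\text{ a decode class},\\ \pi_n\alpha_n/x,&\text{otherwise}.\end{cases}$$
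By (7), both cases equal $e_jq(\mathbf m)w_n/T$. So (8) holds, and the stationary rate of decode work is $\sum_n\pi_n\beta_n=y/T$.

From any state, with probability bounded away from zero, the remaining or next dummy stage of every place lasts longer than $H$. After time $H$, all places are then in stage 1, and the process regenerates by memorylessness. Time averages therefore converge almost surely to constants that do not depend on the initial state. These constants must be the stationary means.

The decode work done by time $s$ is thus $ys/T+o(s)$. It differs by a bounded amount from the total decode work of the pairs taken so far. The strong law gives $U_N/N\to T$ almost surely.

Finally, the total work rate is bounded below. So $U_N$ is at most a constant times the sum of $N$ and the first $N+M$ dummy works. Hence $U_N/N$ is uniformly integrable. ∎

### B.3 Rounding to batches

A *configuration* is a shape $(x,y)\in\mathcal S_k$ with its prefill tokens assigned to one place and its decode tokens to $y$ other places. A *fluid schedule* runs each configuration $\sigma$ at a frequency $u_\sigma(s)\ge0$, subject to $\sum_\sigma u_\sigma(s)t_\sigma\le1$.

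Each place serves its requests one after another. A request has a prefill interval followed by a decode interval. In these intervals its place is offered, respectively,
$$\hat p=v_p+gb_{\max}\ \text{ prefill tokens},\qquad \hat d=v_d+g\ \text{ decode tokens},\qquad g=2M+3.\tag{9}$$

**Lemma 9.** *Requests completed by a fluid schedule by time $S$ can be completed by feasible batches by time $S$, with at most $M$ residents. The batches form rounds $r=1,2,\dots$ with two properties:*

1. *round $r$ uses the fluid schedule only on $[0,r)$;*
2. *a request whose decode interval ends before time $r+1$ is finished by the end of round $r$.*

*Proof.* Represent a configuration by a vector in $\mathbb R_+^{2M+1}$, which lists the prefill and decode tokens of each place and the batch time. Keep a *debt* in the cone of these vectors, initially zero.

In round $r$, add the fluid service of $[r-1,r)$ to the debt. By Carathéodory's theorem, the sum is a nonnegative combination of at most $2M+1$ configurations. Run each as many times as the integer part of its coefficient, and keep the fractional parts as the new debt.

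The time coordinate of the debt is nonnegative, so the first $r$ rounds take time at most $r$. After each round, every decode coordinate lies in $[0,2M+1]$ and every prefill coordinate lies in $[0,(2M+1)b_{\max}]$.

A phase of a request uses the tokens of its kind offered to its place in round $r$ only if $[r-1,r)$ lies inside its interval. Unused tokens are deleted, and empty batches are skipped.

Since $\sum_\sigma u_\sigma\le1$, the fluid offers a place at most one decode token and $b_{\max}$ prefill tokens per unit time. A decode phase thus loses at most $2$ tokens at the ends of its interval, and at most $2M+1$ to the debt. A prefill phase loses at most $b_{\max}$ times as many. By (9), each phase finishes within its own rounds.

Successive phases at a place use disjoint rounds, in the correct order. So every batch is feasible, and each place holds at most one resident. ∎

### B.4 Completing the proof

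Use the padded lengths (9) in the network of Section B.2. By continuity, we can choose a strictly positive $w$ with $\lambda T<1$. This choice depends on the workload only through its means.

By (7), $\tau_n(\alpha_n,\beta_n)=1$. Take frequencies that attain (1), and spread each shape uniformly over the $n$ decoding places and the $M-n$ others. This realizes the network as a fluid schedule.

Feed it $N$ requests in arrival order. Once all have been taken, vacated places stay in stage 1. Lemmas 8 and 9 give $\mathbb ES_N\le\mathbb EU_N+H=NT+o(N)$.

It remains to check that the procedure is non-clairvoyant. After round $r$, simulate the network as though every unfinished request had infinite decode length. By property 2 of Lemma 9, none of their true decode intervals ends before $r+1$. The simulation is therefore correct on $[0,r+1)$, which is all that the next round needs. Lemma 7 now gives stability. ∎

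## Appendix C: Proof of Theorem 2 (Engset Formula)

Measure time in units of $t_*$.

**Step 1: The formula.** Take $w_n\propto\binom{b-1}{n}(y/x)^n$ for $0\le n<k$. Then $(xw_n,yw_{n-1})$ is a multiple of the shape $(b-n,n)$ for $n<k$, and of $(0,k)$ for $n=k$. The first kind of shape costs $1/b$ per token, and the second costs $1/k$. Their total cost is the right side of (3).

If $k=b$, this is optimal because no token costs less than $1/b$. If $k<b$, take $\gamma>0$, put $\eta_0=0$, and define $\eta_1,\dots,\eta_k$ by
$$y\,\eta_{n+1}\Big(\frac1{n+1}-\frac1b\Big)=\gamma+\frac{x\eta_n}{b}.$$
By induction, the $\eta_n$ are increasing in $n$ and proportional to $\gamma$. Choose $\gamma$ so that $\eta_k=1$.

We have $\tau_0(X,0)=X/b$. For $n\ge1$,
$$\tau_n(X,Y)\ge\max\Big\{\frac{X+Y}b,\frac Yn\Big\}\ge(1-\eta_n)\frac{X+Y}b+\eta_n\frac Yn.$$
Summing shows that every $w$ has value at least $(x+y)/b+\gamma$ in (2). The vector chosen above gives equality in every term. This proves (3).

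**Step 2: The algorithm.** Run the network of Section B.2 with $(\hat p,\hat d)=(v_p,v_d+1)$ and the above $w$, for $(x,y)=(m_p+1,m_d+1)$. Its rates are $(\alpha_n,\beta_n)=(b-n,n)$ for $n<k$, and $(0,k)$ for $n=k$. They do not depend on the workload.

Let $[s_i,f_i)$ be the fluid prefill interval of request $i$. Form batches as follows, skipping any that are empty.

- Request $i$ decodes in batches $\lceil f_i\rceil+1,\dots,\lceil f_i\rceil+v_d(i)$.
- If batch $r$ has $y_r$ decode tokens, its other $b-y_r$ tokens go to unfinished prompts with $s_i<r$, in increasing order of $f_i$.

The $y_r$ requests are decoding in the fluid throughout $[r-1,r)$. So the fluid performs at most $b-y_r$ prefill work in that interval.

**Step 3: Feasibility.** We claim that prompt $i$ is finished by batch $r_1=\lceil f_i\rceil$. Suppose not, and take a violation with $r_1$ minimal. Let $r_0\le r_1$ be the last batch whose prefill capacity was not all spent on prompts $j$ with $f_j\le f_i$. Put $r_0=0$ if there is none.

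All such prompts with $s_j<r_0$ are finished by batch $r_0$. In particular $s_i\ge r_0$. Batches $r_0+1,\dots,r_1$ therefore spend their whole prefill capacity on prompts with $r_0\le s_j$ and $f_j\le f_i$, without finishing them all. But the fluid finishes all these prompts inside $[r_0,r_1]$, using no more capacity. This is a contradiction.

Request $i$ is resident only in batches $\lfloor s_i\rfloor+1,\dots,\lceil f_i\rceil+v_d(i)$. The next request $j$ at its place has $s_j\ge f_i+v_d(i)+1$, so its batches come later. There are thus at most $k$ residents, and at most $k$ requests in a batch.

**Step 4: Information and stability.** A fluid decode interval that ends before time $r$ has $\lceil f_i\rceil+v_d(i)\le r-1$. As in Section B.4, the fluid on $[0,r)$ is therefore known before batch $r$. The order of the $f_i$ among prompts with $s_i<r$ is also known, because prompts in progress advance at equal speeds.

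The algorithm is thus non-clairvoyant, and it finishes each request no later than the fluid does. Lemmas 7 and 8 complete the proof. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 5

Put $\ell=k-1$ and $x_C=b_0-\ell$, so that $C=(x_C,\ell)/t_*$.

**Lemma 10.** *If $\kappa\ge0$, then for all $u,v\ge0$,*
$$\frac{\tau(x_Cu,\ell v)}{t_*}\ge v+\frac{u-v}k+\kappa(u-v)^+.\tag{10}$$
*In particular, $\tau(C)=1$.*

*Proof.* The right side is sublinear. It suffices to bound it by $t_{x+y}/t_*$ for each shape $(x,y)=(x_Cu,\ell v)$.

If $u>v$, then $x>0$ and so $y\le\ell$. The right side equals $[cy/\ell+a(x+y)/b_0]/t_*$, which is at most $t_{x+y}/t_*$.

If $u\le v$, the right side equals $(y+u)/k$. This is at most one, since either $u=0$, or $y\le\ell$ and $u\le v\le1$. ∎

### D.1 Proof of Theorem 4

**General bounds.** We have $\tau_n\ge\tau$, and $\tau$ is subadditive. Hence $T_M\ge\tau$.

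For $1\le n<k$, a shape $(x,y)$ is covered by $k/n$ copies of $(x,\min(y,n))$. Hence $\tau_n\le(k/n)\tau$.

Put $j=\lfloor\sqrt k\rfloor$, and take $w$ uniform on $\{k-j-1,\dots,M-1\}$. This set has $W'=M-k+j+1\ge W$ elements. The first nonzero term of (2) is $\tau(x,0)/W'$, and $W'$ further terms follow. Therefore
$$\frac{T_M(x,y)}{\tau(x,y)}\le1+\frac1{W'}\Big(1+\sum_{n=k-j}^{k-1}\frac{k-n}n\Big).$$
The sum is at most $j(j+1)/(2(k-j))\le3/2$. This gives the upper bound.

**Strictness.** Let $x,y>0$. Choose a linear function $\varphi\le\tau$ on $\mathbb R_+^2$ with equality at $(x,y)$.

Suppose that $T_M(x,y)=\tau(x,y)$. Then $\varphi=\tau$ at every vector $(xw_n,yw_{n-1})$ of an optimal solution. The first nonzero such vector lies on the horizontal axis, and the last lies on the vertical axis. Hence
$$\varphi(x_C,\ell)=\tau(x_C,0)+\tau(0,\ell)\ge\frac{ax_C}{b_0}+\frac{t_*\ell}k=t_*(1+\kappa).$$
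This contradicts $\varphi(x_C,\ell)\le\tau(x_C,\ell)=t_*$.

**The gap at $C$.** Let $w$ be optimal for $(x_C,\ell)$. Put $h=\max_nw_n$ and $\gamma=T_M(C)-1$. Summing (10) with $(u,v)=(w_n,w_{n-1})$ gives
$$\gamma\ge\kappa\sum_n(w_n-w_{n-1})^+\ge\kappa h.$$
This suffices if $h\ge1/(6W)$.

Otherwise, use $\tau_n(X,Y)\ge t_*Y/n$ for $1\le n\le\ell$, and (10) for $n\ge k$. We obtain
$$\gamma\ge\sum_{n=1}^{\ell}w_{n-1}\frac{\ell-n}n-\frac hk.$$
At most $W+2\le3W$ indices $n$ lie in $(\ell-\sqrt k,M]$, and their weights $w_{n-1}$ total at most $1/2$. Every other index $n\ge1$ has $(\ell-n)/n\ge1/\sqrt k\ge1/W$. Since $\kappa<1$,
$$\gamma\ge\frac1{2W}-\frac1{6W}\ge\frac\kappa{6W}.\qquad∎$$

### D.2 Proof of Proposition 5

Put $\rho=x_C/m_p=\ell/m_d$, so that $\tau(m_p,m_d)=t_*/\rho$. Let $z\in[0,M]$ be the sum, over residents, of the processed fractions of their prompts.

A batch of shape $(x,y)=(x_Cu,\ell v)$ has $y\le z$. It changes $z$ by $\rho u-J$, where $J$ is the number of departures. Given the past, $J$ is binomial with mean $\rho v$. Also $\rho u=x/m_p\le1/8$.

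Sum over the batches completed by time $s$, and put $V=\sum v$ and $P=\sum(u-v)^+$. Almost surely there are $\rho V+o(s)$ departures. Since $z$ is bounded, its total decrease through evictions is
$$E=\rho\sum(u-v)+o(s).\tag{11}$$
As $E\ge0$, summing (10) gives
$$s/t_*\ge V+\kappa P-o(s).\tag{12}$$

Let $z_0=k-4\sqrt k-1$ and $f(z)=\frac12((z-z_0)^+)^2$. On $[0,M]$ we have $0\le f'\le5W$. Call a batch *high* if it starts with $z\ge z_0+1$, and put $z'=z+\rho u$. Since $f$ is convex and $J$ is a nonnegative integer,
$$\mathbb Ef(z'-J)\ge f(z')-\rho v\,[f(z')-f(z'-1)].$$
The bracket is at most $f'(z)+\frac18-\frac12\mathbf 1\{\text{high}\}$. Also $f(z')\ge f(z)+\rho uf'(z)$. The drift of $f$ in a batch is therefore at least
$$-5W\rho\,(v-u)^++\rho v\Big(\tfrac12\mathbf 1\{\text{high}\}-\tfrac18\Big).$$

Evictions lower $f$ by at most $5WE$ in total. By (11), $\rho\sum(v-u)^++E=\rho P+o(s)$. Let $V_h$ be the part of $V$ that comes from high batches. Since $f$ is bounded, the martingale strong law gives
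$$5WP\ge V_h/2-V/8-o(s).$$

If $V_h\ge V/2$, then (12) yields
$$s/t_*\ge\Big(1+\frac\kappa{40W}\Big)V-o(s).\tag{13}$$
Otherwise, more than half of the $\ell V$ decode tokens lie in batches with $y<k-4\sqrt k$. This forces $k>16$. The number of batches is then at least
$$\Big(1-\frac1k\Big)\Big(1+\frac2{\sqrt k}\Big)V\ge\Big(1+\frac1{\sqrt k}\Big)V,$$
and (13) holds again.

The upper limit of the departure rate is thus at most $[\tau(m_p,m_d)(1+\kappa/(40W))]^{-1}$, which is less than $\lambda$. ∎

## Appendix E: Proof of Theorem 6 (Known Decode Lengths)

Use $k+3$ places, and pad the lengths as in (9) with $g=2k+9$. Let $(x,y)$ be the mean of $(\hat p,\hat d)$, and put $(\alpha,\beta)=(x,y)/\tau(x,y)$. By (1), some mixture of shapes delivers these two rates.

**Step 1: Feasible rates.** Assign prefill rates with sum $\alpha$ to some places. Assign decode rates with sum $\beta$, each at most $\beta/k$, to other places. We claim that a fluid schedule delivers any such assignment.

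The vector of decode rates is a convex combination of vectors that give $\beta/k$ to exactly $k$ places. For each of these vectors, spread the decode tokens of every shape uniformly over its $k$ places. Choose the prefill place in proportion to the prescribed prefill rates. This proves the claim.

**Step 2: Two types.** Consider a law with at most two atoms $(\hat p_j,\hat d_j)$, whose mean $(x',y')$ is proportional to $(x,y)$. Let $\nu_j$ be the probability of type $j$ divided by $\tau(x',y')$. Then $\sum_j\nu_j(\hat p_j,\hat d_j)=(\alpha,\beta)$.

Put $n_j=\lceil k\nu_j\hat d_j/\beta\rceil$. The unrounded numbers sum to $k$, so $\sum_jn_j\le k+1$. Give type $j$ its own $n_j+1$ places, which uses at most $k+3$ places in all.

Start a type-$j$ request every $1/\nu_j$ time units, using these places in rotation. Prefill it for time $1/\nu_j$ at rate $\nu_j\hat p_j$. Then decode it for time $n_j/\nu_j$ at rate $\nu_j\hat d_j/n_j\le\beta/k$.

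By Step 1, this is a fluid schedule, with unused service discarded at its start and end. It clears $N$ requests in the given proportions in time $N\tau(x',y')+O(1)$.

**Step 3: General workloads.** The variable $y\hat p-x\hat d$ has mean zero, and the workload has finitely many atoms. So the workload is a finite mixture of laws as in Step 2. To construct the mixture, set aside the atoms where the variable vanishes. Then repeatedly remove a mean-zero combination of one positive and one negative atom, exhausting at least one of them.

Run the corresponding pipelines one after another, with room for the expected number of each type among $N$ requests, rounded up. By homogeneity, they take time $N\tau(x,y)+O(1)$. Lemma 9 turns them into feasible batches.

The expected number of requests that do not fit is $O(\sqrt N)$. Serve these one at a time, each at bounded cost. Then $\mathbb ES_N\le N\tau(x,y)+O(\sqrt N)$, and Lemma 7 gives stability. ∎
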